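# Universality and Complexity of Stationary Mode Schedules in Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent algorithms for optimal mode scheduling stop at an $\epsilon$-stationary schedule, one whose insertion gradients are all at least $-\epsilon$. This paper asks what such schedules can look like and how hard they are to compute. We exhibit one linear system with three modes, a quadratic cost and the horizon $[0,1]$ that is universal in the following sense. For every schedule of the first two modes there are an initial state and a tolerance $\epsilon$ such that the relaxed cost is convex, and all $\epsilon$-stationary schedules agree with the given one outside a set of prescribed small measure. If the given schedule is described by a quantified Boolean formula, the initial state and the tolerance are computable in polynomial time. No two-mode linear system with quadratic cost is universal. Nonetheless, for one such system it is PSPACE-complete to estimate, within $1/4$, the time that some $\epsilon$-stationary schedule spends in the first mode, even when the relaxed cost is convex. These are worst-case results: the initial state and $\epsilon$ are given in binary, the tolerances used are exponentially small, and the dimensions of the systems are fixed but very large.

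## I. Introduction

A switched-mode system evolves according to
$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, and the control $v(t)$ ranges over a finite set $V$ of modes and changes finitely often on $[0,T]$. The *scheduling optimization problem* is to choose the sequence of modes and the switching times so as to minimize
$$J=\int_0^T L(x)\,dt. \tag{2}$$
When the sequence is prescribed and only the times are free, one has the *timing optimization problem*.

Scheduling is commonly regarded as NP-hard, and algorithms for it settle for a first-order condition. Some alternate between timing optimization and the insertion of modes [2], [3], while others work through a relaxation [4], [5]. Our point of departure is the algorithm of Wardi and Egerstedt [1], which changes the mode on a set of times whose Lebesgue measure is chosen by an Armijo rule; see also [6], [7]. Its progress is measured by the optimality function $D_\sigma\le0$, the most negative rate at which $J$ changes when a mode is briefly inserted into the schedule $\sigma$. For every $\epsilon>0$ it reaches a schedule with $D_\sigma\ge-\epsilon$. We call such a schedule *$\epsilon$-stationary*.

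This approach rests on the expectation that stationary schedules are much easier to find than optimal ones. In nonlinear programming, and hence in timing optimization, the expectation is justified. Approximate Kuhn-Tucker points on a polytope always exist and are easy to verify, so finding one is not NP-hard unless NP = coNP, even when $\epsilon$ is given in binary [8], [9]. One may also expect the stationary schedules of a given system to form a restricted family, since they approximately solve a boundary-value problem whose only parameter is $x_0$.

We show that in the schedule space both expectations fail in the worst case, already for linear modes and a quadratic cost.

1. There is one three-mode system, with $T=1$, for which a choice of $x_0$ and $\epsilon$ forces *all* $\epsilon$-stationary schedules to be close in measure to *any* prescribed schedule of the first two modes. The prescribed schedule may have exponentially many switchings, specified by a quantified Boolean formula. Still $x_0$ and $\epsilon$ are computable in polynomial time, and the relaxed cost is convex (Proposition 3).
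2. There is one two-mode system, with $T=1$, for which it is PSPACE-complete to tell which mode an $\epsilon$-stationary schedule mostly uses. This remains so when the relaxed cost is convex and all such schedules spend 99% of the horizon in the same mode (Corollary 2).
3. If convexity is not required and the horizon may be chosen short, both constructions work for generic systems of large dimension whose cost is the energy of eight outputs (Corollary 3).
4. The third mode in the first result cannot be dispensed with (Proposition 4).

Thus, unless P = PSPACE, no method can find even this one bit of information about a stationary schedule in time polynomial in $\log(1/\epsilon)$ and the length of $x_0$. This holds however the method represents schedules, and the cause is not the presence of local minima. There is no conflict with iteration bounds that are polynomial in $1/\epsilon$.

The closest earlier hardness results are of two kinds. The NP-hardness theorems for discrete-time switched linear systems [10] and for stability and related questions in continuous time [11] let the dimension grow. PSPACE-hardness in a fixed dimension is known for piecewise affine maps [12], for Lipschitz differential equations [13], and for differential equations run over long times [14], [15]. In those settings the computation is carried by the dynamics. Our modes are fixed nilpotent matrices, and the cost of a given schedule can be evaluated exactly in polynomial time, so the computation is carried by the optimality condition. The first result above is an analogue, for optimal control, of the universal differential equations of Rubel [16] and of Bournez and Pouly [17].

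The proof borrows Barrington's permutation programs [18], in the form applied to PSPACE by Cai and Furst [19], and the encoding of Boolean vectors by a quadratic congruence due to Manders and Adleman [20]. The new step is a convex cost functional that makes a single sliding mode generate fast oscillators and solve a differential equation driven by them.

Section II formulates the problem and collects known facts. Section III contains the results, Section IV illustrates the encoding, and Section V concludes. Three auxiliary proofs are placed in the appendix.

## II. Problem Formulation and Survey of Relevant Results

**Assumption 1.** $V=\{v_1,\dots,v_m\}$, $f(x,v_i)=A_ix$ and $L(x)=|Cx|^2$, where $A_i$ and $C$ are rational matrices. Except in Corollary 3, $T=1$.

A schedule $\sigma$ is a control $v(\cdot)$ with finitely many switchings, right-continuous and continuous at $T$. We denote by $\Sigma$ the set of schedules, by $\mu$ the Lebesgue measure, and by $\operatorname{dist}(\sigma,\sigma')$ the measure of the set where two schedules differ.

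A *relaxed control* is a measurable function $u=(u_1,\dots,u_m)$ with $u_i\ge0$ and $\sum_iu_i=1$. Its cost $J(u)$ is defined by (2) with $\dot x=\sum_iu_iA_ix$. We identify a schedule with the vector of indicator functions of its modes, and we say that *$J$ is convex* if it is convex on the set of relaxed controls.

By sum-up rounding [5], for $|x_0|\le1$ and $h=2^{-k}$, every relaxed control can be replaced by a schedule that switches only at multiples of $h$, at a change of $O(h)$ in the cost. The implied constant depends only on the system. Hence $J^*:=\inf_\Sigma J$ is also the infimum over relaxed controls.

Define the costate $p$ and the functions $\psi_i$ by
$$\dot p=-\Big(\sum_iu_iA_i\Big)^{\!\top}p-2C^\top Cx,\qquad p(T)=0,\qquad \psi_i:=p^\top A_ix .$$
The directional derivative of the cost is
$$J'(u;\tilde u-u)=\int_0^T\sum_i(\tilde u_i-u_i)\psi_i\,ds. \tag{3}$$
As in [1], for a schedule with $v(s)=v_j$ let $D_{\sigma,s}:=\min_i\psi_i(s)-\psi_j(s)$, and let $D_\sigma:=\inf_sD_{\sigma,s}$. By (3), for every relaxed control $\tilde u$,
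$$J'(\sigma;\tilde u-\sigma)\ \ge\ T D_\sigma . \tag{4}$$
In particular, if $J$ is convex and $T=1$, then
$$J(\sigma)-J^*\le|D_\sigma|. \tag{5}$$
Multiplying $x_0$ by a scalar multiplies $J$ and $D_\sigma$ by its square.

The next result shows in particular that $\epsilon$-stationary schedules always exist. It is a variant of the sufficient-descent argument of [1], and it is proved in the appendix.

**Proposition 1.** *There is $K>0$, depending only on the system, with the following property. If $|x_0|\le1$, $0<\delta\le\epsilon/K$ and $J(\sigma)<J^*+\epsilon\delta/4$, then some $\epsilon$-stationary schedule lies within distance $\delta$ of $\sigma$.*

We next recall the expansion of the output in iterated integrals [21]. For words $w$ in the letters $1,\dots,m$, let
$$S_\emptyset=1,\qquad S_{wi}(t)=\int_0^tS_wu_i\,ds,\qquad A_\emptyset=\mathrm{Id},\qquad A_{wi}=A_iA_w .$$
Picard iteration gives
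$$Cx(t)=\sum_wS_w(t)\,CA_wx_0. \tag{6}$$
By integration by parts, $S_wS_{w'}$ is a sum of iterated integrals of order $|w|+|w'|$. Also, $\int_0^tS_w\,ds=\sum_iS_{wi}(t)$. Thus the rational span of the $S_w$ is closed under products and under integration in time.

The *shift system of order $N$* with $m$ modes has the state $x=(x_w)_{|w|\le N}$, with $x_w\in\mathbb R^8$. Its matrices are defined by
$$(A_ix)_w=x_{iw}\ \text{ if }|w|<N,\qquad (A_ix)_w=0\ \text{ if }|w|=N,\qquad Cx=x_\emptyset .$$
Their entries are 0 or 1. We have $CA_wx=x_w$ for $|w|\le N$, and $A_w=0$ for longer words. By (6), every combination $\sum_{|w|\le N}\ell_wS_w(t)$ with $\ell_w\in\mathbb R^8$ is the output of this system from the initial state $x_0=(\ell_w)$.

Finally, let $F$ be a prenex quantified Boolean formula with $d\ge0$ free variables. For $0\le i<2^d$, let $a_i\in\{0,1\}$ be its truth value at the binary digits of $i$. On the *cell* $[i2^{-d},(i+1)2^{-d})$ put $z_F(t):=a_i$. The *schedule described by $F$*, denoted by $\sigma_F$, uses $v_1$ where $z_F=1$ and $v_2$ where $z_F=0$.

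We use standard facts from [22]. Evaluating closed formulas ($d=0$) is PSPACE-complete. Every predicate computable in polynomial space is described by formulas of polynomial length. Nondeterministic polynomial space equals PSPACE. All numerical inputs are written in binary.

## III. Universality and Complexity of Stationary Schedules

Fix a formula $F$ and a small number $\zeta$ that is a power of $1/2$. Their *size* is the length of $F$ plus $\log_2(1/\zeta)$. Call a quantity *moderate* if its magnitude is at most $2^{P(\text{size})}$, for a polynomial $P$ that does not depend on $F$ or $\zeta$. We will choose a fixed number of parameters in succession. Each has to exceed a moderate bound, or lie below the reciprocal of one, so each can be taken to be a power of 2 computed in polynomial time.

We first turn $F$ into a list of permutations, and then into a differential equation. Let $\mathrm{Alt}(5)$ be the group of the 60 even permutations of five points. Let $\gamma=(1\,2\,3\,4\,5)$ and $a_{-1}:=0$.

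**Lemma 1.** *One can compute in polynomial time positive integers $M\ge2^d/\zeta$ and $R$, and quadratic integer polynomials $Q_g$, $g\in\mathrm{Alt}(5)$, with the following properties. Call an integer $k\in[0,M)$ a* hit with label $g$ *if $R$ divides $Q_g(k)$.*

1. *Every hit has exactly one label, and $0$ is not a hit.*
2. *For every hit $k$, the point $k/M$ lies in one of the windows $[i2^{-d},(i+\zeta)2^{-d})$, $0\le i<2^d$.*
3. *The labels of the hits in the $i$th window, applied in increasing order of $k$, compose to $\gamma^{a_i-a_{i-1}}$.*

The proof is in the appendix.

A *chirp* is a function
$$c(t)=\alpha\cos\phi(t)+\alpha'\sin\phi(t),\qquad \phi(t)=\omega t+\omega't^2,$$
with $\alpha^2+\alpha'^2\le1$, $\omega\ge1$ and $\omega'\ge0$. It is *rational* if these four numbers are rational. In that case all of its derivatives at $0$ are rational.

**Lemma 2.** *One can compute in polynomial time rational chirps $c_1,\dots,c_{61}$, a scalar polynomial $\Delta$, and a skew-symmetric $5\times5$ matrix polynomial $\Gamma$, with the following properties. The polynomials have 61 variables, rational coefficients and degree at most 61. On $[-1,1]^{61}$, $1/\Delta$ is positive and moderate. The solution of*
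$$\Delta(c(t))\,\dot{\bar Y}=\Gamma(c(t))\,\bar Y,\qquad \bar Y(0)=e_1, \tag{7}$$
*satisfies $\int_0^1|\bar Y_2-z_F|\,dt\le6\zeta$.*

The proof is in the appendix.

Equation (7) has exponentially large frequencies, whereas the modes of a fixed system have bounded speed. The next result bridges this gap. Write $(Iy)(t):=\int_0^ty\,ds$ and $Z_F:=Iz_F$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. Below, $W$ and $Z$ range over continuous scalar functions on $[0,1]$, with $|Z|\le1$.

**Proposition 2.** *One can compute in polynomial time an $\mathbb R^8$-valued expression $r$ with the following properties. It is built from $W$, $Z$ and rational constants by additions, multiplications and applications of $I$, whose number is bounded independently of $F$ and $\zeta$. Moreover:*

1. *The functional $G(W,Z):=\|r\|^2$ is convex.*
2. *If $\|r\|\le1$, then $\|W\|\le\|r\|$ and $\|Z-Z_F\|\le2\|r\|+8\zeta$.*
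3. *There is a smooth function $W^*$, vanishing at $0$ together with its first two derivatives and having third derivative bounded by $\zeta$, such that for $W=W^*$ and every $Z$, $\|r\|\le\|Z-Z_F\|+11\zeta$.*

*Proof.* **Step 1: solving (7) with one scalar signal.** Put $\nu:=62$ and add the chirp $c_\nu:=\cos\Omega t$, with $\Omega$ to be chosen. For $y\in\mathbb R^\nu$, let $h(y)\in\mathbb R^5$ consist of the Chebyshev polynomials of degrees $1,\dots,5$ evaluated at $y_\nu$. Thus $h(c(t))=(\cos\Omega t,\dots,\cos5\Omega t)^\top$. We regard $\Delta$ and $\Gamma$ as functions of $y$ that do not depend on $y_\nu$. For a scalar signal $\rho$ and an $\mathbb R^\nu$-valued signal $y$, define
$$Y:=e_1+I\big(\rho\,h(y)\big),\qquad E:=I\big(\Delta(y)\rho\,h(y)-\Gamma(y)Y\big). \tag{8}$$
Let $Y^0$ and $E^0$ be these functions for $y=c$. They are affine in $\rho$.

Let $\Phi$ be the fundamental matrix of (7), which is orthogonal. We have $\Delta\dot Y^0=\Gamma Y^0+\dot E^0$. Variation of constants and integration by parts give
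$$Y^0(t)-\bar Y(t)=\frac{E^0(t)}{\Delta(c(t))}-\Phi(t)\int_0^t\frac{d}{ds}\Big(\frac{\Phi^\top}{\Delta}\Big)E^0\,ds .$$
Hence we can choose a moderate $\Lambda$, independent of $\Omega$, such that for every $\rho$,
$$\|Y^0-\bar Y\|\le\|\Lambda E^0\|. \tag{9}$$

Now consider $\rho^*:=2h(c)^\top\dot{\bar Y}$. For this signal,
$$Y^0-\bar Y=I\big((2hh^\top-\mathrm{Id})\dot{\bar Y}\big),$$
$$E^0=I\big(\Delta\,(2hh^\top-\mathrm{Id})\dot{\bar Y}-\Gamma\,(Y^0-\bar Y)\big).$$
Every entry of $2hh^\top-\mathrm{Id}$ has an antiderivative bounded by $2/\Omega$. Since $|\bar Y|=1$, the derivatives of $\bar Y$ of any fixed order are moderate, and they do not depend on $\Omega$. Integration by parts therefore bounds both expressions by a moderate number divided by $\Omega$. Choose $\Omega$, and then $\beta>0$, so that
$$|Y^0-\bar Y|\le\zeta,\quad|\Lambda E^0|\le\zeta\quad\text{for }\rho=\rho^*,\qquad \beta\,(1+\|\rho^*\|^2)^{35}\le\zeta. \tag{10}$$

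**Step 2: extracting $\rho$ and the chirps from $W$.** Let $\phi_j$ be the phase of $c_j$. The operator
$$\mathcal L_jy:=\dot\phi_j\,\ddot y-\ddot\phi_j\,\dot y+\dot\phi_j^{\,3}\,y$$
has rational polynomial coefficients and annihilates $c_j$. The solution of $\mathcal L_jy=g$ with zero initial data is
$$(\mathcal L_j^{-1}g)(t):=\int_0^t\frac{\sin(\phi_j(t)-\phi_j(s))}{\dot\phi_j(s)^2}\,g(s)\,ds .$$
Since $\dot\phi_j\ge1$,
$$|\mathcal L_j^{-1}g|\le I|g|. \tag{11}$$

Let $b\in(0,1]$ and $\kappa>0$ be parameters to be chosen in Step 3. Define reference signals by
$$y^*_{\nu+1}:=\rho^*,\qquad y_j^*:=c_j+b\,\mathcal L_j^{-1}y^*_{j+1},\quad j=\nu,\dots,1 .$$
Let $\Pi$ be the Taylor polynomial of $y_1^*$ at $0$, of degree $2\nu+2$. Its coefficients are rational and computable in polynomial time. Indeed, they are obtained by differentiating (7) and the equations $\mathcal L_jy_j^*=by^*_{j+1}$ a fixed number of times at $t=0$. In particular, (7) does not have to be solved.

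For an arbitrary $W$, define
$$y_1:=\Pi+\kappa^{-1}I^{2\nu}W,\qquad y_{j+1}:=b^{-1}\mathcal L_jy_j\quad(1\le j\le\nu),\qquad\rho:=y_{\nu+1}. \tag{12}$$
At most $2\nu$ derivatives are taken. So each of these signals is a polynomial in $t$ plus a combination of $W,IW,\dots,I^{2\nu}W$ with polynomial coefficients. Each is affine in $W$ and is an expression of the permitted kind.

The derivatives of $y_1$ and $y_1^*$ of order less than $2\nu$ agree at $0$. Hence, for $j\le\nu$, the signals $y_j$, $y_j^*$ and $c_j$ have the same value and the same derivative at $0$. Therefore $y_j=c_j+b\mathcal L_j^{-1}y_{j+1}$ *for every $W$*. Iterating this identity,
$$y_j-c_j=\sum_{l=j+1}^{\nu}b^{\,l-j}\mathcal L_j^{-1}\cdots\mathcal L_{l-1}^{-1}c_l\;+\;b^{\,\nu+1-j}\mathcal L_j^{-1}\cdots\mathcal L_\nu^{-1}\rho. \tag{13}$$

**Step 3: the expression $r$.** Substitute (12) into (8) and put
$$X:=(\Lambda E,\,-IY_2)\in\mathbb R^6,\qquad\chi:=1+I(\rho^2),$$
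$$r:=\big(X+Ze_6,\ \ W,\ \ \beta\chi^{35}\big)\in\mathbb R^8. \tag{14}$$

Let $X^0:=(\Lambda E^0,-IY_2^0)$, which is affine in $\rho$. Expand $X(t)-X^0(t)$ in the differences $y_j-c_j$. Each term is a single or double integral, over times in $[0,t]$, of a product of a moderate constant, chirps, at most one factor $\rho$, and between 1 and 66 such differences. By (11) and (13), we can therefore write $X=X^0+bX^1$. Here $X^1(t)$ is a sum of multilinear forms of degrees at most 67 in $\rho\in L^2(0,t)$, and the norms of these forms have a moderate bound independent of $t$, $b$ and $\kappa$.

Since $\int_0^t\rho^2\le\chi(t)$, there is a moderate $B\ge1$, independent of $b$ and $\kappa$, such that at every time $t$,
$$|X^0|\le B\chi^{34},\qquad|X^1|\le B\chi^{34},\qquad|d^2X^1[\tilde\rho,\tilde\rho]|\le B\chi^{34}\,I(\tilde\rho^{\,2}). \tag{15}$$
The last expression is the second derivative with respect to $\rho$ in a direction $\tilde\rho$. Choose $b:=\beta^2/B^2$. Since $\beta\le\zeta$, the last component $r_8$ of $r$ satisfies
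$$|X-X^0|\le\zeta\,r_8. \tag{16}$$

Finally, let $W^*:=\kappa\,(y_1^*-\Pi)^{(2\nu)}$. By the choice of $\Pi$, this function and its first two derivatives vanish at $0$. Its third derivative is $\kappa\,(y_1^*)^{(2\nu+3)}$, which is $\kappa$ times a function with a moderate bound. Choose $\kappa$ so that it is bounded by $\zeta$. For $W=W^*$ we have $y_1=y_1^*$, and hence $\rho=\rho^*$.

**Step 4: the three assertions.** For (1), fix $t$ and move $(W,Z)$ along a line segment. Then $\rho$ moves along a segment, with some direction $\tilde\rho$. By (15), $|X+Ze_6|\le3B\chi^{34}$. Only the term $bX^1$ contributes to the second derivative of $X+Ze_6$. Hence the second derivative of $|X+Ze_6|^2$ is at least
$$-6bB^2\chi^{68}I(\tilde\rho^{\,2})=-6\beta^2\chi^{68}I(\tilde\rho^{\,2}).$$
The second derivative of $r_8^2=\beta^2\chi^{70}$ is at least $140\beta^2\chi^{69}I(\tilde\rho^{\,2})$, and that of $W^2$ is nonnegative. Since $\chi\ge1$, $|r(t)|^2$ is convex in $(W,Z)$, and so is its integral $G$.

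For (2), the bound on $W$ is immediate. If $\|r\|\le1$, then (16) gives $\|X-X^0\|\le\zeta$. Consequently
$$\|\Lambda E^0\|\le\|r\|+\zeta,\qquad\|Z-IY_2^0\|\le\|r\|+\zeta .$$
By the first inequality, (9) and Lemma 2, we have $|IY_2^0-Z_F|\le\|r\|+7\zeta$. Adding the second inequality proves (2).

For (3), let $W=W^*$. By (10) and (16), each of $r_8$, $|\Lambda E^0|$ and $|X-X^0|$ is at most $\zeta$, and so is $|W^*|$. By (10) and Lemma 2, $|IY_2^0-Z_F|\le7\zeta$. The triangle inequality gives (3). ∎

We now come to the main result.

**Proposition 3.** *There is an integer $N$ with the following property. Consider the shift system of order $N$, with $T=1$, in either of two cases:*

- *(A) $m=3$, and $F$ is any quantified Boolean formula;*
- *(B) $m=2$, and $F$ is a closed formula, so that $\sigma_F$ is a constant schedule.*

*From $F$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational initial state with $|x_0|\le1$ and a rational $\epsilon>0$, such that $J$ is convex and every $\sigma\in\Sigma$ satisfies*
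$$D_\sigma\ge-\epsilon\ \ \Longrightarrow\ \ J(\sigma)\le J^*+\epsilon\ \ \Longrightarrow\ \ \operatorname{dist}(\sigma,\sigma_F)\le\delta. \tag{17}$$

*Proof.* Let $\zeta$ be the largest power of $1/2$ with $24\cdot2^d\sqrt\zeta\le\delta$, and take $r$ from Proposition 2. For a relaxed control $u$, put $Z:=Iu_1$ and
$$W:=I(u_3-\zeta)\quad\text{in case (A)},\qquad W:=tZ-2IZ\quad\text{in case (B)}.$$
By the closure properties in Section II, $r=\sum_{|w|\le N}\ell_wS_w$ for an absolute constant $N$. The coefficients $\ell_w$ are rational and computable in polynomial time. Take $x_0=(\ell_w)$, postponing its normalization. Then $J(u)=G(W,Z)$, which is convex because $W$ and $Z$ are affine in $u$.

We next construct a relaxed control $u^*$ with $W=W^*$ and $|u_1^*-z_F|\le2\zeta$. In case (A), note that $|\dot W^*|\le\zeta/2$, and let
$$u_3^*:=\zeta+\dot W^*,\qquad u_1^*:=(1-u_3^*)z_F,\qquad u_2^*:=(1-u_3^*)(1-z_F).$$
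In case (B), $z_F\equiv a_0$, and we let
$$u_1^*(t):=\zeta+(1-2\zeta)a_0+\int_0^t\frac{\ddot W^*(s)}{s}\,ds,\qquad u_2^*:=1-u_1^* .$$
The integrand is bounded by $\zeta$, so $0\le u_1^*\le1$ and $|u_1^*-a_0|\le2\zeta$. The associated function $W$ has $W(0)=\dot W(0)=0$ and $\ddot W=t\,\dot u_1^*=\ddot W^*$. Hence $W=W^*$. In both cases, Proposition 2(3) gives
$$J^*\le J(u^*)\le(13\zeta)^2. \tag{18}$$

We claim that for every schedule $\sigma$,
$$G(W,Z)\le(14\zeta)^2\ \ \Longrightarrow\ \ \operatorname{dist}(\sigma,\sigma_F)\le\delta. \tag{19}$$
Indeed, $14\zeta\le1$, so Proposition 2(2) gives $\|Z-Z_F\|\le36\zeta$. In case (A) it also gives $\|Iu_3\|\le15\zeta$. A 1-Lipschitz function $g$ with $g(0)=0$ satisfies $\frac12\sup|g|^2\le\int_0^1|g|\le\|g\|$. Therefore
$$\sup|Z-Z_F|\le9\sqrt\zeta,\qquad\int_0^1u_3\,dt\le6\sqrt\zeta,$$
where $u_3:=0$ in case (B). On each cell the function $u_1-z_F$ has one sign. Hence
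$$\operatorname{dist}(\sigma,\sigma_F)\le\int_0^1\big(|u_1-z_F|+u_3\big)dt\le2^{d+1}\cdot9\sqrt\zeta+6\sqrt\zeta\le\delta,$$
which proves (19).

Take $\epsilon=\zeta^2$. The first implication in (17) follows from (5), and the second from (18) and (19). Finally, multiply $x_0$ by a power of $1/2$ that brings it into the unit ball, and multiply $\epsilon$ by the square of that factor. ∎

The first consequence does not depend on any complexity assumption. It applies to every descent method with the convergence property established in [1].

**Corollary 1.** *Consider the three-mode system of Proposition 3. Let $\bar\sigma$ be any schedule that uses only $v_1$ and $v_2$, and let $\delta>0$. There is an initial state for which every sequence of schedules with $J(\sigma_k)$ nonincreasing and $\limsup_kD_{\sigma_k}=0$ satisfies $\operatorname{dist}(\sigma_k,\bar\sigma)\le\delta$ for all large $k$.*

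*Proof.* Moving the switching times of $\bar\sigma$ to a fine dyadic grid gives a schedule of the form $\sigma_F$ within $\delta/2$ of $\bar\sigma$. Apply Proposition 3 with an accuracy of at most $\delta/2$. Some $\sigma_k$ is $\epsilon$-stationary, so it and all later schedules have cost at most $J^*+\epsilon$. Now use (17). ∎

For a fixed system, define the *duty-cycle problem* as follows. The input is a rational $x_0$ with $|x_0|\le1$ and a rational $\epsilon>0$. The output is any number within $1/4$ of $\mu\{s:v(s)=v_1\}$ for some $\epsilon$-stationary schedule. The schedule itself need not be produced, so its length is not an obstacle.

**Corollary 2.** *(1) For every fixed system satisfying Assumption 1, the duty-cycle problem is solvable in polynomial space. More generally, given also rational $t\in[0,1]$ and $\delta>0$, one can compute in polynomial space a number within $\delta$ of $\mu\{s\le t:v(s)=v_1\}$ for some $\epsilon$-stationary schedule.*

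*(2) For the two-mode system of Proposition 3, the duty-cycle problem is PSPACE-hard. This holds even on inputs for which $J$ is convex and all $\epsilon$-stationary schedules spend at least 99% of the horizon in the same mode.*

*Proof.* (1) Consider schedules that switch only at multiples of $h=2^{-k}$. Euler's method with step $h$, rounded to multiples of $h^2$, computes their cost with an error of $O(h)$. A nondeterministic machine can guess the modes one at a time. It stores only the time, the rounded state, the accumulated cost, and the number of steps before $t$ spent in $v_1$. So one can decide in polynomial space whether some grid schedule has its computed cost and this count below given bounds.

By bisection, find the least computed cost, and then the least count among the schedules attaining it. By the rounding result in Section II, such a schedule has true cost $J^*+O(h)$. Let $\delta':=\min\{\delta/2,\epsilon/K\}$, and take $h\le\delta/2$ so small that this excess cost is less than $\epsilon\delta'/4$. This requires only a polynomially large $k$. By Proposition 1, the schedule is within $\delta/2$ of an $\epsilon$-stationary one. Hence $h$ times the count is a correct answer.

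(2) Apply case (B) of Proposition 3 with $\delta=0.01$. Every correct answer is at least $0.74$ if $F$ is true, and at most $0.26$ if $F$ is false. ∎

Part (1) also gives a converse to Proposition 3. Suppose that $x_0$ and $\epsilon$ force all $\epsilon$-stationary schedules to lie within $2^{-d}/10$ of a schedule $\bar\sigma$ that equals $v_1$ or $v_2$ on each cell. Applying part (1) at both ends of a cell, with $\delta=2^{-d}/10$, reveals the mode of $\bar\sigma$ there. Thus the families of such schedules that can be forced by polynomial-time computable data are exactly those whose modes are computable in polynomial space.

The next result shows that the special form of the shift system is not essential.

**Corollary 3.** *Let $m\in\{2,3\}$. Suppose that $C$ has eight rows and that the rows of all the matrices $CA_w$, $|w|\le N$, taken together, are linearly independent. In every sufficiently large dimension this holds outside a proper algebraic subset of systems. Given $F$ and $\delta$ as in the corresponding case of Proposition 3, one can compute in polynomial time $T\in(0,1]$, $x_0$ with $|x_0|\le1$, and $\epsilon>0$, such that every $\epsilon$-stationary schedule on $[0,T]$, after rescaling to $[0,1]$, is within $\delta$ of $\sigma_F$.*

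*Proof.* The rank condition holds for the shift system padded with zeros, so it fails only on a proper algebraic subset.

Take $\ell=(\ell_w)$ and $u^*$ from the proof of Proposition 3. Using a fixed right inverse, solve $CA_wx_0=T^{-|w|}\ell_w$, $|w|\le N$, with $|x_0|=O(T^{-N}|\ell|)$. Rescale controls to $[0,1]$. Then (6) becomes
$$Cx(Ts)=r(s)+\sum_{|w|>N}T^{|w|}S_w(s)\,CA_wx_0 .$$
We have $\sum_{|w|=k}|S_w|\le1/k!$. The corresponding sum of derivatives along a difference of two relaxed controls is at most $2k/k!$. So the remainder and these derivatives of it are $O(T|\ell|)$, while $r$ and its derivatives are $O(|\ell|)$. It follows that the directional derivatives of $J/T$ and of $G$ differ by $O(T|\ell|^2)$. Choose $T$ so that this difference is at most $\zeta^2$.

Let $D_\sigma\ge-\zeta^2$. By (4), the derivative of $G$ at $\sigma$ toward $u^*$ is at least $-2\zeta^2$. By the convexity of $G$ and (18), its value at $\sigma$ is at most $171\zeta^2$, and (19) applies. Normalize $x_0$ and $\epsilon$ as before. ∎

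In case (A) of Proposition 3 the third mode is active for a total time of at most $\delta$. We finish by showing that it cannot be removed.

**Proposition 4.** *For every system with $m\ge2$ modes satisfying Assumption 1, there are $\bar\sigma\in\Sigma$ and $\delta>0$ such that, for all $|x_0|\le1$ and $\epsilon>0$, some $\epsilon$-stationary schedule is at distance greater than $\delta$ from $\bar\sigma$.*

*Proof.* Following [24], consider the matrices
$$H_i:=\begin{pmatrix}1&0&0\\0&-A_i^\top&C^\top C\\0&0&A_i\end{pmatrix}.$$
For a schedule on any horizon $[0,T]$, let $\Psi$ be the transition matrix of the system with modes $H_i$. Then $\Psi_{11}=e^T$, and differentiation in time shows that $J=x_0^\top\Psi_{33}^\top\Psi_{23}x_0$. So $\Psi$ determines the horizon, and the cost for every $x_0$. It lies in the connected Lie group $\mathcal G$ generated by the matrices $e^{tH_i}$. As an element of $\mathcal G$, it depends continuously on $\sigma\in\Sigma$.

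Krener's accessibility theorem [23] provides a mode sequence and positive durations, of sum less than 1, at which the map from durations to $\mathcal G$ has full rank. Merge equal neighboring modes and append further arcs. This gives a schedule $\bar\sigma$ on $[0,1]$ with more than $\dim\mathcal G$ arcs, at which the rank is still full. The level set through $\bar\sigma$ is locally a manifold of positive dimension. It therefore contains a different schedule $\bar\sigma'$ at which the rank is full as well.

Let $4\lambda:=\operatorname{dist}(\bar\sigma,\bar\sigma')$. The map from durations to $\mathcal G$ is open at $\bar\sigma'$. Hence there is $\delta\in(0,\lambda)$ such that every schedule within $2\delta$ of $\bar\sigma$ has the same $\Psi$ as some schedule within $\lambda$ of $\bar\sigma'$. Consequently, for every $x_0$, there are schedules with cost arbitrarily close to $J^*$ at distance greater than $2\delta$ from $\bar\sigma$. Proposition 1 completes the proof. ∎

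## IV. Example

The dimension of the shift system is exponential in the large constant $N$, and no simulation was attempted. The way a congruence places logical events in time, which underlies Lemma 1, can however be checked by hand.

Take two bits $\xi_1,\xi_2$ and the condition $\xi_1+\xi_2=1$. Let
$$M=25\cdot49=1225,\qquad\theta_1=13\cdot49=637,\qquad\theta_2=13\cdot25=325 .$$
The solutions of $k(k-962)\equiv0\pmod{1225}$ in $[0,M)$ are $0$, $325$, $637$ and $962$. These are the numbers $\xi_1\theta_1+\xi_2\theta_2$, in the lexicographic order of $(\xi_1,\xi_2)$. Both $\theta_1$ and $\theta_2$ are congruent to 1 modulo 6, so the condition reads $k\equiv1\pmod6$. Thus
$$Q(k)=6k(k-962)+1225(k-1)$$
is divisible by $7350$ at exactly two integers of $[0,M)$, namely $325$ and $637$.

Accordingly, the chirps $\cos(2\pi Mt)$ and $\cos(2\pi Q(Mt)/7350)$ equal 1 simultaneously at exactly two times in $[0,1)$, namely $t\approx0.265$ and $t=0.52$. These lie just after the beginnings of the cells numbered 01 and 10. Equation (7) uses each such coincidence to permute the coordinates of $\bar Y$. A larger formula requires longer coefficients but no additional chirps, which is why one system serves all formulas.

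## V. Conclusions

When accuracy is measured in bits, replacing global optimality by the condition $D_\sigma\ge-\epsilon$ does not make mode scheduling tractable in the worst case, unless P = PSPACE. Convexity of the relaxed cost does not do so either. The stationary schedules of one three-mode linear system approximate every schedule of two modes, and one two-mode linear system has a PSPACE-complete duty-cycle problem.

The constructions use very large dimensions, specially chosen initial states and exponentially small tolerances. The smallest dimension in which these phenomena occur, and the complexity for typical initial states, remain open.

## VI. Appendix

*Proof of Proposition 1.* By Gronwall's inequality there is $K_0$ such that, for $|x_0|\le1$, changing a relaxed control on a set of measure $\lambda$ changes every $\psi_i$ by at most $K_0\lambda$, uniformly in time. Integrating (3) along the segment between the two controls shows that the change in $J$ differs from its first-order approximation by at most $2K_0\lambda^2$. Let $K:=8K_0$.

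The functions $\psi_i$ are analytic on each closed arc of $\sigma$. Hence $S:=\{s:D_{\sigma,s}\le-\epsilon/2\}$ is a finite union of intervals, and a mode minimizing $\psi_i(s)$ can be selected with finitely many switchings.

If $\mu(S)\ge\delta$, change to this mode on a finite union of intervals in $S$ of measure $\delta$. The cost falls by at least $\epsilon\delta/2-2K_0\delta^2\ge\epsilon\delta/4$, which contradicts the hypothesis. So $\mu(S)<\delta$. Change to the minimizing mode on all of $S$. The resulting schedule $\sigma'$ satisfies
$$D_{\sigma',s}\ge-\epsilon/2-2K_0\delta\ge-\epsilon$$
for all but finitely many $s$, and hence for all $s$ by one-sided continuity. ∎

*Proof of Lemma 1.* We first recall the construction of [18], [19]. Write all quantifiers in terms of $\forall$ and $\neg$. For a closed formula $F'$ and a 5-cycle $\gamma'$, we define a word over $\mathrm{Alt}(5)$ whose product, taken from left to right, is $\gamma'$ if $F'$ is true and the identity otherwise.

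- If $F'$ has no quantifiers, use one letter.
- For $\neg F'$, use the word for $(F',\gamma'^{-1})$ followed by the letter $\gamma'$.
- For $\forall\xi\,F'(\xi)$, write $\gamma'=\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$ with 5-cycles $\gamma_1,\gamma_2$, which is possible for every 5-cycle [18]. Concatenate the words for $(F'(0),\gamma_1)$, $(F'(1),\gamma_2)$, $(F'(0),\gamma_1^{-1})$ and $(F'(1),\gamma_2^{-1})$.

Pad with identities so that each level multiplies the length by 4. The $j$th letter is then found in polynomial time from the base-4 digits of $j$.

For each $i$, concatenate the words for $(F(i-1),\gamma^{-1})$ and $(F(i),\gamma)$, using identities for the first word when $i=0$. This gives letters $g_{i,j}$ whose product over $j$ is $\gamma^{a_i-a_{i-1}}$. Construct, in polynomial time, a circuit of NAND gates that maps the bits of $(i,j)$ to a six-bit code of $g_{i,j}$.

A gate with inputs $\xi,\xi'$ has output $\xi''$ if and only if $\xi+\xi'+2\xi''+\xi'''=3$ for some slack bit $\xi'''$, which is then unique. List all the bits as $\xi_1,\dots,\xi_s$, beginning with those of $i$ and then those of $j$, most significant first. To the gate equations add six equations stating that the output is the code of $g$. Every left-hand side takes values in $\{0,\dots,5\}$. Reading them as digits in base 6 merges the equations into one,
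$$\sum_ln_l\xi_l=n(g). \tag{20}$$
Both sides lie in $[0,M')$ for a power $M'$ of 6, and the numbers $n(g)$ are distinct and nonzero. For each $(i,j)$ there is exactly one solution $(\xi,g)$ of (20) with those input bits, and it has $g=g_{i,j}$.

We now adapt the encoding of [20] so that it also controls the timing. Let $\lambda_l:=2^{-l}$ for $l\le d$ and $\lambda_l:=\zeta2^{-l}$ for $l>d$. Let $\eta:=\lambda_s/(s+1)$. Let $p_1,\dots,p_s$ be the first $s$ primes greater than 3, let $q_l$ be the least power of $p_l$ exceeding $3M'/\eta$, and put $M:=\prod_lq_l$. Then $M\ge2^d/\zeta$. Choose a multiple $\theta_l$ of $M/q_l$ such that
$$\lambda_l\le\theta_l/M\le\lambda_l+\eta,\qquad\theta_l\equiv n_l\pmod{M'},\qquad p_l\nmid\theta_l .$$
This can be done in polynomial time. The first condition admits at least $2M'$ consecutive multipliers. Since $M/q_l$ is invertible modulo $M'$, two of them, differing by $M'$, satisfy the second condition. At most one of these two is divisible by $p_l$.

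Since $\lambda_{l+1}\le\lambda_l/2$ and $s\eta<\lambda_s$, we have $\theta_l>\sum_{l'>l}\theta_{l'}$ and $\Theta:=\sum_l\theta_l<M$. So $k(\xi):=\sum_l\xi_l\theta_l$ is strictly increasing in the lexicographic order. Moreover, $\sum_{l>d}\lambda_l=\zeta2^{-d}-\lambda_s$. Hence, if $\xi$ begins with the digits of $i$, then $k(\xi)/M$ lies in the $i$th window.

Now $\Theta\equiv\theta_l\pmod{q_l}$, so $p_l$ does not divide $\Theta$ and cannot divide both $k$ and $k-\Theta$. Thus $q_l$ divides $k(k-\Theta)$ if and only if $k\equiv0$ or $k\equiv\theta_l\pmod{q_l}$. By the Chinese remainder theorem, the solutions of $k(k-\Theta)\equiv0\pmod M$ in $[0,M)$ are exactly the numbers $k(\xi)$. Put
$$R:=MM',\qquad Q_g(k):=M'k(k-\Theta)+M\big(k-n(g)\big).$$
Since $M$ and $M'$ are coprime, $k$ is a hit with label $g$ if and only if $k=k(\xi)$ for a solution $(\xi,g)$ of (20). All three assertions follow. ∎

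*Proof of Lemma 2.* Take the data of Lemma 1. Change the coefficients of $Q_g$ modulo $R$ so that the quadratic one lies in $[0,R)$ and the linear one in $[R,2R)$. This does not change the hits. The functions $\cos(2\pi Mt)$ and $\cos(2\pi Q_g(Mt)/R)$ are then 61 chirps.

The permutation matrix of $g\in\mathrm{Alt}(5)$ lies in $SO(5)$, so it equals $\exp\Xi_g$ for a real skew-symmetric $\Xi_g$. These 60 matrices are fixed, and their entries can be taken to be algebraic multiples of $\pi$. For parameters $q,\eta\in(0,1)$ define
$$P(\tau):=\frac{1-q^2}{1-2q\cos2\pi\tau+q^2},\qquad\varphi_g(\tau):=\frac{\eta}{\eta+1-\cos(2\pi Q_g(\tau)/R)},$$
and consider
$$\dot Y=M\,P(Mt)\sum_g\varphi_g(Mt)\,\Xi_g\,Y,\qquad Y(0)=e_1. \tag{21}$$
Clearing the 61 denominators puts (21) in the form (7), with $\Delta\ge(1-q)^2\eta^{60}$ on $[-1,1]^{61}$.

We will use the following consequence of variation of constants. Solutions of two linear equations with skew-symmetric coefficients, both starting at $e_1$, differ by at most the $L^1$ distance between the coefficients.

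Let $\hat\varphi_g(\tau)$ be 1 if $R$ divides $Q_g(k)$ for the integer $k$ nearest to $\tau$, and 0 otherwise. Let $\hat Y$ solve (21) with $\hat\varphi_g$ in place of $\varphi_g$. The Poisson kernel $P$ has integral 1 over each period. So, as $Mt$ crosses the unit interval centered at a hit with label $g$, the vector $\hat Y$ is multiplied by $\exp\Xi_g$. Between such intervals it is constant. By Lemma 1, $\hat Y(t)=e_{1+a_i}$ whenever
$$(i+\zeta)2^{-d}+\frac1{2M}\le t\le(i+1)2^{-d}-\frac1{2M}.$$
The remaining times have measure at most $\zeta+2^d/M\le2\zeta$. Since $|\hat Y|=1$, it follows that $\int_0^1|\hat Y_2-z_F|\,dt\le4\zeta$.

For $|\tau|\le1/2$ we have $1-\cos2\pi\tau\ge8\tau^2$. Hence $|\varphi_g-\hat\varphi_g|\le\eta R^2$ at the integers. The same inequality, the identity $\int_{-1/2}^{1/2}P(\tau)(1-\cos2\pi\tau)\,d\tau=1-q$, and the Cauchy-Schwarz inequality give
$$\int_{-1/2}^{1/2}P(\tau)|\tau|\,d\tau\le\sqrt{1-q}.$$
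On $[0,M]$, the function $\varphi_g$ has Lipschitz constant at most $4\pi(M+1)/\eta$. Therefore
$$\int_0^MP\,|\varphi_g-\hat\varphi_g|\,d\tau\le(M+1)\Big(\eta R^2+\frac{4\pi(M+1)}{\eta}\sqrt{1-q}\Big).$$
Choose $\eta$, and then $1-q$, so small that $|Y-\hat Y|\le\zeta$. Both can be taken with moderate reciprocals.

The coefficient of (21) is Lipschitz, with a moderate constant, in the four parameters of each chirp and in the entries of the matrices $\Xi_g$. Round these numbers to rationals of polynomial length, preserving skew symmetry and the inequalities that define a chirp, so that the solution changes by at most $\zeta$. The resulting solution $\bar Y$ satisfies $\int_0^1|\bar Y_2-z_F|\,dt\le6\zeta$. ∎
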